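# A Superlinear Derivative-Free Algorithm for Convex Programs in Any O-minimal Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the program $\min\{f(x):g(x)\le0,\ x\in X\}$, in which $X\subseteq\mathbb R^m$ is a known compact convex set and the Lipschitz convex functions $f$ and $g$ are accessible only through exact values. We give a deterministic algorithm that finds an $\varepsilon$-optimal, $\varepsilon$-feasible point in $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ evaluations whenever the problem is feasible and definable in an o-minimal structure. The structure is arbitrary, may contain the exponential function, and is unknown to the algorithm. The bound is uniform over each definable family, with a constant depending on the family. It needs no smoothness, growth condition, uniqueness of solutions or constraint qualification. We also prove that, for deterministic methods, no bound of smaller order holds in all o-minimal structures, even in one variable and with derivatives available. In $\mathbb R_{\mathrm{an},\exp}$, the square root of our bound is a lower bound along a sequence of accuracies.

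## 1 Introduction

This paper concerns the number of function evaluations needed to solve
$$(P):\quad\min\{f(x):g(x)\le0,\ x\in X\}$$
to high accuracy, where $f$ and $g$ are convex and $X\subseteq\mathbb R^m$ is compact and convex. Write $f_{\rm opt}$ for the optimal value. A point $x\in X$ is an *$\varepsilon$-solution* if $f(x)\le f_{\rm opt}+\varepsilon$ and $g(x)\le\varepsilon$.

Bauschke, Hare and Moursi [1] showed that the $O(1/\sqrt N)$ rate of the comirror method [2] survives when subgradients are replaced by gradients of linear interpolation models. Their black box must expose lower-$\mathcal C^2$ representations of $f$ and $g$. Cutting-plane methods converge linearly from values alone [14, 18], and their dependence on the dimension is now known to be nearly optimal [12]. For general convex problems the dependence $\log(1/\varepsilon)$ cannot be improved, even with subgradients [16].

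Faster rates are known under conditions at the solution. The $\mathcal{VU}$-algorithm [15] is superlinear in its serious steps under nondegeneracy assumptions. The work closest to ours is that of Charisopoulos and Davis [6], whose subgradient method is superlinear for sharp semismooth functions with known optimal value. Gebken and Ulbrich [9] obtain superlinear convergence from higher-order models and a growth condition. Semismoothness is automatic for Lipschitz functions definable in an o-minimal structure [3], but sharpness and nondegeneracy are not. This raises the question of whether definability alone is enough.

We show that it is, and we determine the best rate that it guarantees. Put
$$\Lambda(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

Our first result (Theorem 4.3) is a deterministic algorithm that solves every feasible, definable, Lipschitz instance of $(P)$ with $O(\Lambda(\varepsilon))$ exact evaluations. The bound is uniform over definable families, including their degenerate members. The class covers problems assembled from polynomials, exponentials, logarithms and eigenvalues, and it is closed under taking maxima over definable index sets. Corollary 4.4 treats solvable definable problems with $X=\mathbb R^m$, a domain proposed for study in [1], and gives error $N^{-cN}$ after $N$ evaluations.

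Our second result (Theorem 5.1) shows that, for deterministic methods, $\Lambda$ cannot be replaced by any function of smaller order if all o-minimal structures are allowed. Already in $\mathbb R_{\mathrm{an},\exp}$, no deterministic method has order of convergence greater than one on every problem.

The algorithm estimates the affine vector field along which the sublevel sets shrink, and follows its flow. Fitting a scaling law in this way goes back to Jacobson and Oksman [11]. Two points are specific to our setting. Restricting to triangular fields makes the estimation well posed for every convex body. Moreover, although a definable function need not resemble a power, its local exponents vary slowly and can be measured once and reused. To prove this we follow a definable curve of worst points, a device from Kurdyka [13].

Section 2 collects the tools. Section 3 states the assumptions and proves the two key estimates. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bounds, using a lemma from Appendix A, and Section 6 concludes.

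## 2 Auxiliary Results

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|\cdot\|$ for the spectral norm, and $B$ for the closed unit ball. Throughout, $n=m+1$ and $R=2n^{3/2}$.

### Definable Functions

**Definition 2.1.** An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$, called *definable*, with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is, and a family $(\varphi_b)$ is definable if $(b,x)\mapsto\varphi_b(x)$ is.

**Fact 2.2.**

(i) Every o-minimal structure lies in one in which $\exp$ is definable [20]. The structure $\mathbb R_{\mathrm{an},\exp}$, generated by $\exp$ and the restrictions of analytic functions to compact boxes, is o-minimal [7].

(ii) [19, Theorem 1] Let $1\le m_1\le m_2\le\cdots$ satisfy $\sum_j1/(jm_j)=\infty$. Suppose that $|U^{(j)}|\le j!\,m_1\cdots m_j$ for all $j\ge0$ on a neighbourhood of a compact interval. Then the restriction of $U$ to that interval is definable in some o-minimal structure.

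**Fact 2.3** [8, Section 4].

(i) Every definable family of nonempty sets has a definable selection.

(ii) For every definable family of real functions of one variable there is an integer $N_0$ with the following property. The domain of each member $\varphi$ is a union of at most $N_0$ points and open intervals, and on each of these intervals $\varphi$ is $\mathcal C^2$, with $\varphi$ and $\varphi''$ monotone.

In particular, integrating over the domain,
$$\int|\varphi'|\le2N_0\sup|\varphi|.\tag{2.1}$$

### The Linear Interpolation Model

The next lemma takes the place of the lower-$\mathcal C^2$ representation in [1]. Its nested scales resemble those of lexicographic differentiation [17].

**Lemma 2.4.** *Let $G:\mathbb R^n\to\mathbb R$ be convex and $6$-Lipschitz. Given $z$ and $\rho\in(0,1]$, finitely many evaluations produce a point $z'$, its value, and a vector $v$ such that*
$$|z'-z|\le\rho\quad\text{and}\quad|v-\gamma|\le\rho\ \text{ for every }\gamma\in\partial G(z').$$
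*If $G$ ranges over a definable family, then $5Kn$ evaluations suffice, where $K$ depends only on the family.*

*Proof.* Put $\alpha=\rho/(2n)$, $z_0=z$ and $l_1=\rho/2$. For $i=1,\dots,n$, try the intervals $I=(2^{-k}l_i,2^{1-k}l_i)$, $k=1,2,\dots$, in turn. With $\tau$ the midpoint of $I$, set
$$z_i=z_{i-1}+\tau e_i,\qquad h_i=\alpha|I|/48.$$
Accept $I$ if the forward and backward difference quotients of $G$ at $z_i$, with step $h_ie_i$, differ by at most $\alpha$. Then put $l_{i+1}=\alpha h_i/48$.

The slope of $G$ along a line increases by at most $12$ in total, so some interval is accepted. In the definable case, apply Fact 2.3(ii) to the restrictions of $G$ to lines and let $K=N_0+1$. On one of the first $K$ intervals the second derivative exists and is monotone. It is then at most $48/|I|$ on the middle half of $I$, so this interval passes the test.

Take $z'=z_n$. We have $|z'-z|\le\rho$ and $|z'-z_i|\le\alpha h_i/24$. Hence the two quotients at $z'$ with step $h_ie_i$ differ by at most $2\alpha$, and $\gamma_i$ lies between them. Let $v$ be the gradient of the linear interpolation model on $\{z',z'+h_1e_1,\dots,z'+h_ne_n\}$. ∎

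### Ellipsoids and Triangular Flows

We identify an affine map $Tp=Lp+c$ and an affine vector field $\zeta(p)=Ap+b$ with the matrices $\begin{pmatrix}L&c\\0&1\end{pmatrix}$ and $\begin{pmatrix}A&b\\0&0\end{pmatrix}$. The flow of $\zeta$ is then $e^{\sigma\zeta}$.

Call $T$ *triangular* if $L$ is upper triangular with positive diagonal, and write $\ell(T)=L_{nn}$. Every ellipsoid equals $T(B)$ for a triangular $T$. Let $\mathcal T_j$ be the set of fields with $A$ upper triangular and $A_{nn}=j$, and let $d=\dim\mathcal T_0=O(n^2)$.

**Fact 2.5** (shallow cuts, [10, Sections 3.3 and 4.6]). *Given an ellipsoid $\mathcal E$ containing a convex body $\mathcal K\subseteq\mathbb R^n$, the ellipsoid method finds a triangular $T$ with $T(B)\subseteq\mathcal K\subseteq T(RB)$. It takes $O(n+n\log(\operatorname{vol}\mathcal E/\operatorname{vol}\mathcal K))$ iterations. Each iteration tests $2n$ points for membership, at the fraction $1/(2n)$ of the current semiaxes, and separates at most one of them from $\mathcal K$.*

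**Fact 2.6** [4]. *If $\varphi(\sigma)=a_0+\sum_{j=1}^na_je^{\lambda_j\sigma}$ with real $a_j,\lambda_j$, then $|\varphi'(0)|\le2n\mu\max_{|\sigma|\le1/\mu}|\varphi(\sigma)|$ for every $\mu>0$.*

For $\zeta\in\mathcal T_0$ this gives
$$|\zeta(p)|\le2n\mu\max_{|\sigma|\le1/\mu}|e^{\sigma\zeta}p|.\tag{2.2}$$
Indeed, Fact 2.6 applies to $\langle u,e^{\sigma\zeta}p\rangle$ when $A$ is triangular with distinct nonzero diagonal entries, and (2.2) follows by continuity.

## 3 Functional Constraints and Assumptions

We impose the following assumptions on $(P)$. The numerical constants are a matter of scaling.

- **A1** The functions $f$ and $g$ are convex and $1$-Lipschitz on $2B\subseteq\mathbb R^m$.
- **A2** The set $X\subseteq B$ is known, compact and convex, and contains a point where $g\le0$.
- **A3** An evaluation at $x\in2B$ returns the exact values $f(x)$ and $g(x)$.
- **A4** The triple $(f,g,X)$ belongs to a family $\mathcal F$ of triples satisfying A1 and A2 that is definable in some o-minimal structure.

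By Fact 2.2(i), we may assume that $\exp$ is definable.

For $\varepsilon\in(0,1)$, put
$$F_0=f+\tfrac3\varepsilon\max\{g,0\}+\big(1+\tfrac3\varepsilon\big)\operatorname{dist}(\cdot,X),\qquad S=\log\frac{2+6/\varepsilon}{\varepsilon}.$$
Define
$$F(x)=\max\Big\{\frac{F_0(x)-F_0(0)}{2+6/\varepsilon},\ 5|x|-7\Big\}\quad\text{for }|x|\le2,$$
and $F(x)=5|x|-7$ elsewhere.

**Lemma 3.1.** *The function $F$ is convex and $5$-Lipschitz, and $F_*=\min F$ lies in $[-1,0]$. If $F(x)\le F_*+e^{-S}$, then the projection $\bar x$ of $x$ onto $X$ is an $\varepsilon$-solution.*

*Proof.* The first entry of the maximum is $1$-Lipschitz and vanishes at $0$. It is therefore the larger entry when $|x|\le1$ and the smaller when $|x|\ge7/4$. Projection onto $X$ does not increase $F_0$. These facts give the first sentence.

For $x$ as stated we have $|x|\le2$ and $F_0(\bar x)\le F_0(x)\le f_{\rm opt}+\varepsilon$. Thus $f(\bar x)\le f_{\rm opt}+\varepsilon$ and $(3/\varepsilon)g(\bar x)\le f_{\rm opt}-f(\bar x)+\varepsilon\le3$. ∎

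Let $G(x,y)=F(x)-y$ on $\mathbb R^n$. It is convex and $6$-Lipschitz. Under A4 it ranges over a definable family, with $\varepsilon$ among the parameters. For $F_*<\lambda\le1$, the *cap*
$$E(\lambda)=\{(x,y):G(x,y)\le0,\ y\le\lambda\}$$
has *gap* $t=\lambda-F_*$ and *depth* $s=-\log t$. It lies in $2B$ and contains a ball of radius $t/12$. Let $z_*$ be a lowest point of the epigraph. If $\lambda\le\lambda'$ have gaps $t\le t'$, convexity gives
$$E(\lambda)\subseteq E(\lambda')\subseteq z_*+(t'/t)\big(E(\lambda)-z_*\big).\tag{3.1}$$

A *frame* for $\lambda$ is a triangular map $Tp=Lp+c$ with $T(B)\subseteq E(\lambda)\subseteq T(RB)$. Every frame satisfies
$$2\ell(T)\le t\le2R\,\ell(T),\qquad\|L\|\le2,\qquad\|L^{-1}\|\le12R/t.\tag{3.2}$$

Function values provide the separation required by Fact 2.5. If $G(z)>0$, apply Lemma 2.4 with $\rho=\min\{1,G(z)/(15+|z|)\}$. Then
$$\langle v,p-z\rangle\le-G(z)+(14+|z|)\rho<0\quad\text{for all }p\in E(1).$$

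A *probe* of a triangular map $T$ is a pair $(q,a)$ with
$$G(Tq)>0,\qquad a=L^{\mathsf T}\gamma/G(Tq),\qquad\gamma\in\partial G(Tq).$$
Its *level* is $\log G(Tq)$. Thus $a$ is a generalized gradient of the level. The first key result produces a well-poised system of probes. It does not use A4.

**Theorem 3.2.** *There are constants $H$ and $S_0$, depending only on $n$, such that the following holds. Let $S\ge S_0$, let $T$ be a frame at depth at most $3S/2$, and let $r\in[1/S,1]$. Then $O(n^8+n^2\log(1/r))$ evaluations and $d$ calls to Lemma 2.4 determine points $q_i$, their levels, and vectors $\hat a_i$, for $i=1,\dots,d$, with these properties.*

*(i) There are probes $(q_i,a_i)$ with $|\hat a_i-a_i|\le e^{-S}$, $|q_i|\le H$, $|a_i|\ge1/r$, and levels in $[-2S,S]$.*

*(ii) Every $\zeta\in\mathcal T_0$ satisfies $|\zeta|\le H\max_i|\langle\hat a_i,\zeta(q_i)\rangle|/|\hat a_i|$.*

*Proof.* Let $D=\{p:G(Tp)\le0\}$. Then $B\subseteq D$. By convexity and the definition of a frame,
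$$|p|\le R\max\{1,p_n\}\quad\text{for }p\in D.\tag{3.3}$$
Fix $\zeta\in\mathcal T_0$ with $|\zeta|=1$. We first construct one probe that detects $\zeta$.

*Step 1: the flow leaves $D$.* Put $\mu=1/(40n^2R^2)$, $Q=\operatorname{conv}\{\pm e_1,\dots,\pm e_n\}$ and
$$Q_\sigma=e^{\sigma\zeta}\big(e^{-\mu|\sigma|}Q\big).$$
Suppose that $Q_\sigma\subseteq D$ for every integer $\sigma$ with $|\sigma|\le1/\mu$. The centre of $Q_\sigma$ has last coordinate $\sigma b_n$, so (3.3) gives $|b_n|/\mu\le R$. A second use of (3.3) gives $Q_\sigma\subseteq2R^2B$ at these integers.

Since $|\zeta(p)|\le|p|+1$, it follows that $|e^{\sigma\zeta}p|\le6R^2$ for all $p\in Q/e$ and all real $|\sigma|\le1/\mu$. Applying (2.2) at $0$ and at the points $\pm e_i/e$ yields $|\zeta|\le36n^{3/2}R^2\mu<1$, a contradiction.

Testing vertices therefore finds, in $O(n^6)$ evaluations, an integer $\sigma$ with $Q_\sigma\not\subseteq D$. After replacing $\zeta$ by $-\zeta$ if necessary, we may assume it is positive.

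*Step 2: the probe.* Put $H_0=20e^{1/\mu}$ and $\varrho=e^{-1-1/\mu}/\sqrt n$. For $0\le\sigma\le1/\mu$, the polytope $Q_\sigma$ contains the ball of radius $\varrho$ about its centre. Its vertices and their first two derivatives are bounded by $H_0$. Let $\tau$ be the largest power of two not exceeding $\mu\varrho/(100H_0)$.

Bisection, using $O(n^6)$ evaluations, finds a time $\sigma$ and a vertex path $z(\cdot)$ with
$$Q_\sigma\subseteq D,\qquad z(\sigma+\tau)\notin D.$$
Write $z=z(\sigma)$, let $o$ be the centre of $Q_\sigma$, and set
$$u=z-\tfrac{\mu\tau}2(z-o),\qquad h=z(\sigma+\tau)-u,\qquad\beta=\mu\tau\varrho/2.$$
Then $u+\beta B\subseteq D$ and $|h|\le2H_0\tau$. Since $\dot z=\zeta(z)-\mu(z-o)$,
$$\big|h/\tau-\zeta(z)+\tfrac\mu2(z-o)\big|\le H_0\tau.\tag{3.4}$$

The ray $u+\theta h$ leaves $D$ at some $\theta_*\in(0,1)$. With $\lceil\log_2(1/r)\rceil$ bisections, find $\theta\le2$ in $[\theta_*+r,\theta_*+2r]$. Apply Lemma 2.4 at $T(u+\theta h)$ with $\rho=e^{-3S}$. Define $q=T^{-1}z'$ and $\hat a=L^{\mathsf T}v/G(z')$.

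The cap contains a vertical segment of length $t$, so $|L^{-1}(te_n)|\le2R$. Together with $u+\beta B\subseteq D$, this gives $G(Tu)\le-\beta t/(2R)$. By convexity along the ray,
$$G(T(u+\theta h))\ge r\beta t/(2R).$$
Also $t\ge e^{-3S/2}$, so (3.2) gives $|q-u-\theta h|\le12Re^{-3S/2}$. For large $S$ we thus obtain a probe $(q,a)$ with level in $[-2S,S]$ and $|\hat a-a|\le e^{-S}$.

The subgradient inequality says that
$$\langle a,q-p\rangle\ge1\quad\text{for all }p\in D.\tag{3.5}$$
Taking $p=u+\theta_*h$ gives $|a|\ge1/r$.

Let $\nu=a/|a|$. Applying (3.5) on $u+\beta B$ gives $\langle\nu,q-u\rangle\ge\beta$, and hence $\langle\nu,h\rangle\ge0$ for large $S$. Applying it on $o+\varrho B$ gives $\langle\nu,q-o\rangle\ge\varrho$. Since $|q-z|\le6H_0\tau$, (3.4) yields
$$\langle\nu,\zeta(q)\rangle\ge\mu\varrho/2-10H_0\tau\ge2\mu\varrho/5.$$
With $\hat a/|\hat a|$ in place of $\nu$, the left side is still at least $\mu\varrho/4$.

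*Step 3: the system.* Perform this construction $d$ times. Each time, choose a unit $\zeta$ annihilated by the functionals $\zeta\mapsto\langle\hat a_j,\zeta(q_j)\rangle/|\hat a_j|$ found so far. Each new functional has bounded norm and lies at distance at least $\mu\varrho/4$ from the span of its predecessors. Their determinant is therefore at least $(\mu\varrho/4)^d$ in absolute value, which proves (ii). ∎

By (ii), for any numbers $\kappa_i$ the system
$$\xi\in\mathcal T_{-1},\qquad\langle\hat a_i,\xi(q_i)\rangle=\kappa_i\quad(i=1,\dots,d)\tag{3.6}$$
has a unique solution. We now identify the field that we wish to recover from it. From here on, $C$ denotes constants depending only on $\mathcal F$.

Let $J=[-\log(1-F_*),3S/2]$. For $s\in J$, let $E_s$ be the cap of depth $s$. By John's theorem and a rescaling of the last coordinate, there is a triangular $T_s$ with
$$\ell(T_s)=e^{-s},\qquad T_s\big(\tfrac1{2n}B\big)\subseteq E_s\subseteq T_s(nB).\tag{3.7}$$
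Choose $T_s$ definably in $s$ and in the parameters of $G$. Where it is differentiable, put $\xi_s=T_s^{-1}\dot T_s\in\mathcal T_{-1}$.

If $T$ is a frame at depth $s$, then $P=T_s^{-1}T$ satisfies
$$P(B)\subseteq nB,\qquad P^{-1}\big(\tfrac1{2n}B\big)\subseteq RB.\tag{3.8}$$
In the coordinates of $T$, the field $\xi_s$ becomes $\xi_T=P^{-1}\xi_sP\in\mathcal T_{-1}$. The *rate* of a probe $(q,a)$ is
$$\kappa=\langle a,\xi_T(q)\rangle.$$
It plays the role of the degree in Euler's identity.

Call a probe of a frame *admissible* if $|q|\le H$ and its level is in $[-2S,S]$. Its *bin* is $\lfloor\text{level}/S^{0.8}\rfloor$. The *windows* are the nonempty sets
$$I_k=[(k-1)S^{0.5},(k+2)S^{0.5}]\cap J,\qquad k\in\mathbb Z.$$

**Theorem 3.3.** *Suppose that A1–A4 hold and that $S$ is large. Then all but $CS^{0.4}$ windows $I_k$ are good, meaning that they have the following properties.*

*(i) On $I_k$, the map $s\mapsto T_s$ is $\mathcal C^2$, with $|\xi_s|\le C$ and $|\dot\xi_s|\le S^{-0.9}$.*

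*(ii) Every admissible probe at a depth in $I_k$ has $|\kappa|\le S^{0.1}+CS^{-0.9}|a|$.*

*(iii) If two admissible probes, at possibly different depths in $I_k$, lie in the same bin and have $|a|\le2S^{0.2}$, then their rates differ by at most $7S^{-0.1}$.*

*Proof.* Put $\eta=S^{-0.9}$ and $w=S^{0.8}$. By (3.8), the change of coordinates $P$ turns an admissible probe $(q,a)$ into a probe $(p,b)$ of $T_s$ with $|p|\le H'$ and $|b|\le C|a|$. Here $H'$ depends only on $n$. The level and the rate $\kappa=\langle b,\xi_s(p)\rangle$ are unchanged. Call any probe of $T_s$ with $|p|\le H'$ and level in $[-2S,S]$ a *reference probe*.

Consider a definable selection $(p(s),b(s))$ of reference probes, with level $\omega(s)$ and rate $\kappa(s)$. Outside a finite set,
$$\dot\omega=\kappa+\langle b,\dot p\rangle.\tag{3.9}$$
To see this, let $z(s)=T_sp(s)$ and $\gamma\in\partial G(z(s))$. The function $s'\mapsto G(z(s'))-\langle\gamma,z(s')\rangle$ is minimized at $s'=s$, so its derivative vanishes there.

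Let $\Sigma_0$ be the finite set of points near which $T_s$ is not $\mathcal C^2$. Let $\Sigma_1$ consist of the other depths at which some reference probe has
$$|\kappa|>\eta(S+|b|).$$
Select such a probe definably on $\Sigma_1$. By (3.9), $\eta\le|\dot\omega|/S+|\dot p|$ there, outside a finite set. Since $|\omega|\le2S$ and $|p|\le H'$, (2.1) shows that $\Sigma_1$ has measure at most $C/\eta$.

Let $\Sigma_2$ consist of the depths at which two reference probes satisfy
$$|\omega_1-\omega_2|\le w,\qquad|\kappa_1-\kappa_2|>\eta(w+|b_1|+|b_2|).$$
Select such a pair definably. Now (3.9) gives $\eta\le|\dot\omega_1-\dot\omega_2|/w+|\dot p_1|+|\dot p_2|$. Hence $\Sigma_2$ also has measure at most $C/\eta$.

Next let $s\notin\Sigma_0\cup\Sigma_1$. Take any frame $T$ at depth $s$, and the probes of Theorem 3.2 with $r=1/S$. They satisfy $|\kappa_i|/|a_i|\le C$. Apply Theorem 3.2(ii) to the field $p\mapsto\xi_T(p)+p_ne_n$. This gives $|\xi_T|\le C+Ce^{-S}|\xi_T|$, and hence $|\xi_s|\le C$. By (2.1), the set $\Sigma_3$ of such depths with $|\dot\xi_s|>\eta$ has measure at most $C/\eta$.

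The sets $\Sigma_i$ belong to definable families, so each has at most $C$ components. Their total measure is at most $CS^{0.9}$. They therefore meet at most $CS^{0.4}$ windows, and all other windows satisfy (i) and (ii).

For (iii), fix a bin $j$. At each $s\notin\Sigma_0\cup\Sigma_1$ where one exists, select a reference probe in bin $j$ with $|b|\le w$. Make the selection definable in $s$ and $j$, treating $j$ as a real parameter, and call its rate $\Psi_j(s)$. Then $|\Psi_j|\le2S^{0.1}$. By Fact 2.3(ii), $\Psi_j$ oscillates by more than $S^{-0.1}$ on at most $CS^{0.2}$ windows. There are $O(S^{0.2})$ bins, so we discard at most $CS^{0.4}$ further windows.

In a remaining window, a probe as in (iii) at depth $s\notin\Sigma_2$ has rate within $3\eta w=3S^{-0.1}$ of $\Psi_j(s)$. The triangle inequality gives (iii). ∎

## 4 Algorithm and Discussion

Put $\Delta=(\log S)/30$, $R_1=5n^2R$ and $R_2=3(R+2)R_1^2$.

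> **The Derivative-Free Extrapolated Ellipsoid Algorithm**
>
> **Initialization.** Set $\lambda=1$, compute a frame $T$ by Fact 2.5, and create an empty table.
>
> **General step.** Repeat while $2R\,\ell(T)>e^{-S}$. If $S<S_0$ or $\Delta<2\log R_2$, use Step 5 only.
>
> 1. *Sample.* Apply Theorem 3.2 with $r=1$. Let $k=\lfloor-S^{-0.5}\log\ell(T)\rfloor$. Call probe $i$ *mild* if $|\hat a_i|\le S^{0.2}$. Its *address* is the pair formed by $k$ and its bin.
> 2. *Calibrate.* If some mild probe has an empty address, apply Theorem 3.2 again with $r=S^{-0.4}$. Solve (3.6) for these new probes, with zero right-hand side, and call the solution $\xi^\circ$. For each mild probe from Step 1 whose address is still empty, store $\langle\hat a_i,\xi^\circ(q_i)\rangle$ there.
> 3. *Predict.* Solve (3.6) for the probes from Step 1. Take $\kappa_i$ from the table if probe $i$ is mild, and $\kappa_i=0$ otherwise. With $\xi$ the solution, set $\hat T=Te^{\Delta\xi}$, and let $\lambda'$ be the last coordinate of $\hat T(R_1e_n)$.
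> 4. *Test.* If $\lambda'\le\lambda$, run Fact 2.5 on $E(\lambda')\cap\hat T(R_2B)$, starting from $\hat T(R_2B)$. Allow only as many iterations as suffice for a body containing the $\hat T$-image of a ball of radius $1/(4n^2)$. If the method returns $T'$ with $T'(RB)\subseteq\operatorname{int}\hat T(R_2B)$, *accept*: replace $(\lambda,T)$ by $(\lambda',T')$.
> 5. *Fall back.* If there was no acceptance, replace $\lambda$ by the last coordinate of $T(0)$, and compute a new frame starting from $T(RB)$.
>
> **Output.** The projection onto $X$ of the first $m$ coordinates of $T(0)$.

**Remark 4.1.**

(i) On acceptance, $E(\lambda')\cap\hat T(R_2B)$ is nonempty and lies in the interior of $\hat T(R_2B)$. By convexity it equals $E(\lambda')$, so $T'$ is a frame. Since $\ell(\hat T)=e^{-\Delta}\ell(T)$, the new gap is at most $R_2e^{-\Delta}t$. The depth thus increases by at least $\Delta/2$.

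(ii) In Step 5, the height of $T(0)$ differs from both $\lambda$ and $F_*$ by amounts in $[\ell(T),R\,\ell(T)]$. The gap is therefore multiplied by a factor between $1/(R+1)$ and $R/(R+1)$. By (3.1), Fact 2.5 needs $O(n^2\log n)$ iterations. The budget in Step 4 has the same order.

(iii) By (i), (ii), (3.2) and Lemma 3.1, the algorithm stops with an $\varepsilon$-solution under A1–A3 alone. Assumption A4 affects only its cost.

### 4.1 Convergence Analysis

**Lemma 4.2.** *Suppose that A1–A4 hold and that $S$ is large. If the index $k$ in Step 1 belongs to a good window, then Step 4 accepts.*

*Proof.* Let $s$ be the current depth. By (3.2) and the stopping rule, $s\le S+\log R$ and $[s,s+\Delta]\subseteq I_k$. Put $\delta=S^{-0.1}$.

*The table is accurate.* Every entry in use was created with the same index $k$, hence at a depth in $I_k$. The calibration probes had $|a|\ge S^{0.4}$, so Theorem 3.3(ii) gives $|\kappa|/|a|\le CS^{-0.3}$ for them. By Theorem 3.2(ii), $\xi^\circ$ differed from the true field of that step by at most $CS^{-0.3}$. Mild probes have $|\hat a|\le S^{0.2}$, so the stored number is within $C\delta$ of the rate of the probe that created it. By Theorem 3.3(iii), it is also within $C\delta$ of the rate of any current mild probe with that address.

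*The field is accurate.* A probe that is not mild has $|\kappa|/|a|\le C\delta$, by Theorem 3.3(ii). All our probes have $|a|\ge1$. Theorem 3.2(ii) therefore gives $|\xi-\xi_T|\le C\delta$. Put $\tilde\xi=P\xi P^{-1}$. By Theorem 3.3(i),
$$|\tilde\xi-\xi_{s+\sigma}|\le C\delta\quad\text{for }0\le\sigma\le\Delta.$$

*The flow is accurate.* Let $Y(\sigma)=T_s^{-1}T_{s+\sigma}$. By (3.1) and (3.7),
$$\|Y\|\le C,\qquad\|Y^{-1}\|\le Ce^\sigma.$$
The matrix $V=e^{\sigma\tilde\xi}Y^{-1}$ satisfies $V(0)=I$ and
$$\dot V=VY(\tilde\xi-\xi_{s+\sigma})Y^{-1}.$$
Grönwall's inequality gives $\|V(\Delta)-I\|\le C\delta e^\Delta$. With $Z=(Y^{-1}VY)(\Delta)$, we obtain
$$\hat T=T_{s+\Delta}ZP,\qquad\|Z-I\|\le C\delta e^{2\Delta}=CS^{-1/30}.$$

*The test succeeds.* For large $S$, the set $Z^{-1}T_{s+\Delta}^{-1}E_{s+\Delta}$ lies between $\frac1{4n}B$ and $2nB$. By (3.8), $\hat T^{-1}E_{s+\Delta}$ then contains a ball of radius $1/(4n^2)$ and lies in $R_1B$. Consequently,
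$$e^{-s-\Delta}\le\lambda'-F_*\le2R_1\ell(\hat T)\le R_1e^{-s-\Delta}.$$
Thus $\lambda'\le\lambda$, and (3.1) gives $E_{s+\Delta}\subseteq E(\lambda')\subseteq\hat T(3R_1^2B)$. Fact 2.5 finishes within its budget. Its output satisfies $T'(B)\subseteq\hat T(3R_1^2B)$, so
$$T'(RB)\subseteq\hat T\big(3(R+1)R_1^2B\big)\subseteq\operatorname{int}\hat T(R_2B).\qquad∎$$

**Theorem 4.3.** *Suppose that A1–A4 hold. The algorithm returns an $\varepsilon$-solution. If $N_{\mathcal F}(\varepsilon)$ is its largest number of evaluations over all members of $\mathcal F$, then*
$$\limsup_{\varepsilon\to0}\frac{N_{\mathcal F}(\varepsilon)}{\Lambda(\varepsilon)}\le c_0K(m+1)^8.$$
*Here $c_0$ is an absolute constant, and $K$ is the constant of Lemma 2.4 for the associated functions $G$.*

*Proof.* Correctness is Remark 4.1(iii). Apart from calibration, a general step costs $O(Kn^8)$ evaluations.

By Remark 4.1(i), at most $(60+o(1))S/\log S$ steps are accepted.

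By Lemma 4.2, every other step starts at a depth in a window that is not good. There are at most $CS^{0.4}$ such windows, each of length at most $3S^{0.5}$. Each of these steps increases the depth by at least $1/(R+1)$, so there are at most $CS^{0.9}$ of them.

Each calibration fills an empty address. There are $O(S^{0.5})$ values of $k$ and $O(S^{0.2})$ bins, so all calibrations together cost at most $CS^{0.7}\log S$ evaluations.

The total is $O(Kn^8S/\log S)+CS^{0.9}$, and $S\sim2\log(1/\varepsilon)$. ∎

Uniformity lets us remove the bounded domain.

**Corollary 4.4.** *There is a deterministic method, using only exact values, with the following property. Let $f,g:\mathbb R^m\to\mathbb R$ be convex and definable in a common o-minimal structure, and suppose that $\min\{f(x):g(x)\le0\}$ has a solution. Then for some $c>0$, depending on the problem, the point $x_N$ held after $N$ evaluations satisfies*
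$$\max\{f(x_N)-f_{\rm opt},\,g(x_N)\}\le N^{-cN}\quad\text{for all large }N.$$

*Proof.* By convexity, the values at $0$ and $\pm4\rho\sqrt m\,e_i$ determine a Lipschitz bound $L_\rho\ge1$ for $f$ and $g$ on $2\rho B$.

In stage $k$, put $\varepsilon_k=\exp(-2^k)$. Take the largest positive integer $\rho\le k$ with $\rho L_\rho\le1/\varepsilon_k$, skipping the stage if there is none. Run the algorithm with accuracy $\varepsilon_k^2$ on $f(\rho\,\cdot)/(\rho L_\rho)$ and $g(\rho\,\cdot)/(\rho L_\rho)$, with $X=B$. Termination does not depend on feasibility.

The radii tend to infinity, so eventually $\rho B$ contains a solution and stage $k$ yields an $\varepsilon_k$-solution. The rescaled problems lie in one definable family. Hence the first $k+1$ stages cost $O(2^k/k)$ evaluations, which gives the claim. ∎

## 5 Worst-Case Test Problems

We now take $m=1$ and $X=[-1,1]$, with no functional constraint. A method is given $\varepsilon$ and may query both $f$ and $f'$ anywhere in $[-2,2]$.

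**Theorem 5.1.** *Fix a deterministic method.*

*(i) Let $b(\varepsilon)\ge0$ satisfy $b(\varepsilon)=o(\Lambda(\varepsilon))$. There are a $1$-Lipschitz function $f\in\mathcal C^2[-2,2]$ with $\frac19\le f''\le\frac13$, definable in some o-minimal structure, and a sequence $\varepsilon_i\to0$, such that the method fails to return an $\varepsilon_i$-solution within $b(\varepsilon_i)$ queries.*

*(ii) For $b(\varepsilon)=\frac17\sqrt{\Lambda(\varepsilon)}$, the function can be chosen definable in $\mathbb R_{\mathrm{an},\exp}$.*

The proof perturbs a function while preserving past answers, in the manner of [5]. For $|a|\le1$ and a smooth $U$ on $[-\frac12,\frac12]$, put
$$f_{a,U}(x)=\tfrac19y^2\big(1+U(w(y))\big),\qquad y=x-a,\qquad w(y)=\frac{\operatorname{sign}y}{\log(30/|y|)},$$
with $w(0)=0$. Note that $|w|<0.44$ for $|x|\le2$. Since $yw'=w|w|$,
$$9f_{a,U}''=2(1+U)+(3w|w|+2w^3)U'+w^4U''.$$
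If $|U|,|U'|,|U''|\le\frac14$, then $f_{a,U}$ has the regularity stated in the theorem, and its minimum value is $0$.

*Proof of Theorem 5.1.* We construct points $a_i$, polynomials $U_i$, and increasing finite sets $\Omega_i\not\ni a_i$. Start from $a_1=0$, $U_1=0$ and $\Omega_1=\emptyset$.

In stage $i$, choose a large $S\ge i$ and put $\varepsilon_i=e^{-S}$ and $N=\lfloor b(\varepsilon_i)\rfloor$. Apply Lemma A.1 to $(a_i,U_i,\Omega_i)$ and to the method with input $\varepsilon_i$, with $r$ and $\theta$ specified below. It gives a point $a_{i+1}$ and a smooth function $\tilde U$.

Form $\Omega_{i+1}$ by adding to $\Omega_i$ the first $N$ queries and the output, if there is one. We shall choose a polynomial $U_{i+1}$ agreeing with $\tilde U$ to first order at all the nodes $w(x-a_{i+1})$, $x\in\Omega_{i+1}$. Then the values and derivatives on $\Omega_{i+1}$ are preserved in this stage and in every later one. The output has value at least $e^{-2S/3}/18>\varepsilon_i$.

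Taking $S$ large also ensures $|a_{i+1}-a_i|\le2^{-i-2}$, so $a_i\to a$. It suffices to arrange that $U_i\to U$ in $\mathcal C^2$, that $|U|,|U'|,|U''|\le\frac14$, and that $f_{a,U}$ is definable. The limit then reproduces every failed run.

*(i)* Put $r_0=0$ and $C_0=1$. Choose $C_i\ge C_{i-1}$ exceeding $1+\max_j\sup|U_i^{(j)}|$. Then choose $r_i\ge r_{i-1}+2$ such that
$$\sum_{r_{i-1}<j\le r_i}\frac1{jC_i}\ge1.$$
Use $r=r_i$ and $\theta=S^{-2r-1}$. Because $N=o(S/\log S)$, the hypothesis of Lemma A.1 holds for large $S$. By (A.1), $\tilde U\to U_i$ in $\mathcal C^r$ as $S\to\infty$.

Polynomial approximation followed by a small Hermite correction now gives $U_{i+1}$ with the required values and derivatives, and with
$$|(U_{i+1}-U_i)^{(j)}|\le2^{-i-3}\quad\text{for }j\le r_i.$$
The limit $U$ is smooth, and $U$, $U'$ and $U''$ are bounded by $\frac18$. Moreover, $|U^{(j)}|\le C_i$ for $j\le r_i$. Apply Fact 2.2(ii) with $m_j=C_i$ for $r_{i-1}<j\le r_i$, and then Fact 2.2(i).

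*(ii)* Use $r=2(|\Omega_i|+N+1)$ and $\theta=S^{-3r}$. Then
$$(N+1)\log(1/\theta)\le\big(\tfrac6{49}+o(1)\big)S,$$
so Lemma A.1 applies for large $S$.

Let $U_{i+1}-U_i$ be the Hermite interpolant of $\tilde U-U_i$ at the double nodes. Its degree is less than $r$. By Newton's formula and (A.1), its modulus on the complex unit disc is at most
$$rC_{U_i}\theta\,(2c_1rS^2)^r=rC_{U_i}(2c_1r/S)^r.$$
This tends to $0$ as $S\to\infty$, so we can make it at most $2^{-i-6}$. The limit $U$ is then holomorphic on the disc, and Cauchy's estimates give the required $\mathcal C^2$ bounds. Hence $f_{a,U}$ is definable in $\mathbb R_{\mathrm{an},\exp}$. ∎

## 6 Conclusion

Definability in any o-minimal structure suffices for superlinear minimization of Lipschitz convex programs from exact function values. For deterministic methods, the bound $O(\Lambda(\varepsilon))$ cannot be replaced by a bound of smaller order valid in all such structures. The result is asymptotic. Our algorithm uses exact real arithmetic and accelerates only at extremely small $\varepsilon$, so we make no claim about practical performance.

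Both lower bounds use the logarithm, and they do not restrict faster methods for semialgebraic problems. For $\mathbb R_{\mathrm{an},\exp}$, our bounds leave a gap between $\sqrt\Lambda$ and $\Lambda$. It would also be of interest to determine how much error in the function values the algorithm can tolerate.

## A Appendix

We regard a deterministic method as defined on every sequence of answers.

**Lemma A.1.** *Let $U$ be a polynomial, let $|a|\le\frac12$, and let $\Omega\subseteq[-2,2]\setminus\{a\}$ be finite. Put $\rho_0=\min\{1,\operatorname{dist}(a,\Omega)\}$. Suppose that the integers $r\ge2$, $N\ge0$ and the numbers $S\ge9$, $\theta\in(0,\frac1{400}]$ satisfy $\rho_0\theta^{N+1}\ge e^{-S/3}$. Then for every deterministic method there are $a'$, with $|a'-a|\le2\theta$, and a smooth $\tilde U$ with the following properties.*

*(i) The functions $f_{a',\tilde U}$ and $f_{a,U}$ agree near each point of $\Omega$.*

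*(ii) The points of $\Omega$, the first $N$ queries of the method on $f_{a',\tilde U}$, and any output produced by then lie at distance at least $e^{-S/3}$ from $a'$.*

*(iii) With $c_1$ absolute and $C_U$ depending only on $U$,*
$$|(\tilde U-U)^{(j)}|\le C_U\,\theta\,j!\,(c_1rS^2)^j\quad\text{on }[-\tfrac12,\tfrac12],\quad0\le j\le r.\tag{A.1}$$

*Proof.* Let $\chi$ be a smooth cutoff, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$, with $|\chi^{(j)}|\le(c_2r)^j$ for $j\le r$. Here $c_2$ is absolute. Such a function is obtained by convolving the indicator of $[-\frac38,\frac38]$ with $r$ mollifiers of radius $1/(8r)$.

Put $\rho_k=\rho_0\theta^k$ and $a_0=a$. Treat the output as query number $N+1$, padding with arbitrary queries if necessary. When query $x_k$ arrives, choose $a_k=a_{k-1}\pm\rho_k$ so that $|x_k-a_k|\ge\rho_k$. Answer according to $f_{a,U}\circ\Theta_k$, where
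$$\Theta_k(x)=x-\sum_{i<k}(a_{i+1}-a_i)\chi_i(x),\qquad\chi_i(x)=\chi\Big(\frac{x-a_i}{\rho_i}\Big).$$

The terms with $i\ge k$ are supported within $\rho_k/2$ of $a_k$. All answers are therefore consistent with $f_{a,U}\circ\Theta_{N+1}$, and this function agrees with $f_{a,U}$ near $\Omega$. Put $a'=a_{N+1}$. Since $|a'-a_k|\le2\rho_{k+1}$, all the points in (ii) are at distance at least $\rho_{N+1}$ from $a'$.

With $y=x-a'$, we have $\Theta_{N+1}(x)-a=y(1+\psi)$, where
$$\psi=\sum_{i\le N}(a_{i+1}-a_i)\frac{1-\chi_i}{y}.$$
The $i$th term vanishes for $|y|\le\rho_i/8$. Regard $\psi$ as a function of $w=w(y)$. Then $f_{a,U}\circ\Theta_{N+1}=f_{a',\tilde U}$, where
$$1+\tilde U(w)=(1+\psi)^2\Big(1+U\Big(\frac{w}{1-|w|\log(1+\psi)}\Big)\Big).\tag{A.2}$$
In particular, $\tilde U=U$ for $|w|\le1/S$.

It remains to prove (A.1) at a point $w_0$ with $|w_0|\ge1/S$. Let $h=c/(rS^2)$, with $c$ a small absolute constant. The seminorm
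$$[\varphi]=\sum_{j\le r}|\varphi^{(j)}(w_0)|\,h^j/j!$$
is submultiplicative. We have $\big[\,1/|w|-1/|w_0|\,\big]\le2c/r$. Since $y=\pm30e^{-1/|w|}$, it follows that
$$\big[(y/y_0)^{\pm1}-1\big]\le4c/r,\qquad\text{where }y_0=y(w_0).$$

If $|y_0|>\rho_i$, then $\chi_i$ vanishes near $w_0$. Otherwise, Taylor's formula gives
$$[\chi_i]\le\sum_j\frac{(c_2r)^j(4c/r)^j}{j!}\le2.$$
Therefore
$$[\psi]\le\sum_{i:\,\rho_i\le8|y_0|}\frac{6\theta\rho_i}{|y_0|}\le100\,\theta\le\tfrac14.$$

For a fixed sign of $w$, formula (A.2) expresses $\tilde U-U$ as a function of $(w,\psi)$ that is holomorphic for $|w|<1$, $|\psi|<\frac12$, and vanishes when $\psi=0$. Since $[w]\le\frac34$, its power series gives $[\tilde U-U]\le C_U\theta$. This is (A.1) with $c_1=1/c$. ∎

## References

1. H. H. Bauschke, W. L. Hare and W. M. Moursi, A derivative-free CoMirror algorithm, arXiv preprint, October 2012.
2. A. Beck, A. Ben-Tal, N. Guttmann-Beck and L. Tetruashvili, The CoMirror algorithm for solving nonsmooth constrained convex problems, *Oper. Res. Lett.* 38 (2010).
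3. J. Bolte, A. Daniilidis and A. Lewis, Tame functions are semismooth, *Math. Program.* 117 (2009).
4. P. Borwein and T. Erdélyi, A sharp Bernstein-type inequality for exponential sums, *J. Reine Angew. Math.* 476 (1996).
5. R. Brent, S. Winograd and P. Wolfe, Optimal iterative processes for root-finding, *Numer. Math.* 20 (1973).
6. V. Charisopoulos and D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611.
7. L. van den Dries and C. Miller, On the real exponential field with restricted analytic functions, *Israel J. Math.* 85 (1994).
8. L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996).
9. B. Gebken and M. Ulbrich, Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models, arXiv:2603.23236.
10. M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
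11. D. H. Jacobson and W. Oksman, An algorithm that minimizes homogeneous functions of $N$ variables in $N+2$ iterations and rapidly minimizes general functions, *J. Math. Anal. Appl.* 38 (1972).
12. P. Kerger, Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values, arXiv:2607.13335.
13. K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* 48 (1998).
14. Y. T. Lee, A. Sidford and S. S. Vempala, Efficient convex optimization with membership oracles, arXiv:1706.07357.
15. R. Mifflin and C. Sagastizábal, A $\mathcal{VU}$-algorithm for convex minimization, *Math. Program.* 104 (2005).
16. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
17. Yu. Nesterov, Lexicographic differentiation of nonsmooth functions, *Math. Program.* 104 (2005).
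18. V. Yu. Protasov, Algorithms for approximate calculation of the minimum of a convex function from its values, *Math. Notes* 59 (1996).
19. J.-P. Rolin, P. Speissegger and A. J. Wilkie, Quasianalytic Denjoy–Carleman classes and o-minimality, *J. Amer. Math. Soc.* 16 (2003).
20. P. Speissegger, The Pfaffian closure of an o-minimal structure, *J. Reine Angew. Math.* 508 (1999).
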